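# On Occupation Times of Annealing Processes Driven by the Same Random Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite, weakly reversible landscape of depth $d>0$, the occupation times of simulated annealing obey a strong law if $T(t)=c/\log(t+1)$ with $c>d$. We ask whether, once the random numbers of a discrete time simulation are fixed, the law holds for all schedules with $T(t)\log t\to c$ at once. Let $h$ be the smallest uphill step. The answer is yes for monotone schedules if $c>2d-h$. It is also yes if $c>d+(d-h)/k$ and $1/T$ has $k$ bounded derivatives in $\log t$. For every $0<h<d$, an Ising model with four spins shows that neither constant can be lowered. If each state has its own stream of random numbers, every $c>d$ suffices for monotone schedules.

*Subject Classification:* Primary 60J10, Secondary 60F15, 90C15.
*Key Words:* Simulated annealing, occupation times, uniform strong law, common random numbers.

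## 1. Introduction

Simulated annealing searches for the minima of a function $U$ on a finite set $S$. Moves are proposed according to an irreducible stochastic matrix $(p(i,j))$, and uphill moves are accepted less often as the temperature $T(t)$ falls. Put $V(i,j)=(U(j)-U(i))^+$ and $\lambda(t)=\exp(-1/T(t))$. By a *schedule* we mean any sequence $\lambda(t)\in(0,1]$ tending to $0$. At time $t=0,1,\dots$ the process moves from $i$ to $j\ne i$ with probability $q_{ij}(\lambda(t))$, where

$$q_{ij}(\lambda)=p(i,j)\lambda^{V(i,j)}. \tag{1.1}$$

Let $H(i,j)$ be the minimum, over paths of $p$ from $i$ to $j$, of the largest value of $U$ on the path. We assume weak reversibility, that is, $H(i,j)=H(j,i)$. With $\underline S$ the set of global minima, define

$$d=\max_{i\in S,\,j\in\underline S}\{H(i,j)-U(i)\},\qquad h=\min\{V(i,j):p(i,j)>0,\ V(i,j)>0\}.$$

Thus $d$ is the depth $d_V$ of [5, 6]. We assume $d>0$. Then $0<h\le d$, as one sees from the step by which an optimal path between a maximizing pair first reaches its top. As $\lambda\to0$, the stationary distribution $\pi_\lambda$ of (1.1) tends to a distribution $\beta$ whose support is $\underline S$.

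Convergence in distribution of the process $X(t)$ was studied by Hajek [12] and by Chiang and Chow [5]. For the occupation times $\gamma_i(t)=\#\{s<t:X(s)=i\}$, Chow and Hsieh [6] proved that w.p.1

$$\lim_{t\to\infty}\gamma_i(t)/t=\beta_i\quad\text{for all } i\in S, \tag{1.2}$$

provided that the schedule satisfies

**(A)** $\lambda(t+1)-\lambda(t)=o(\lambda(t)^{d+1})$, and $t^{-v}\le\lambda(t)^d\le t^{-v'}$ for large $t$, where $0<v'\le v<1$.

Other results on occupation times of annealing processes are due to Gantert [11], Miclo [15], and Hannig, Chong and Kulkarni [13]. Related chains are treated in [4, 8] and, recently, by Benaïm, Bravo and Faure [1].

In these results the schedule is given first, and the null set may depend on it. In a simulation, however, one often fixes the seed and then tunes the schedule. This leads to our question: *does one null set serve for all schedules?* Uniform laws for simulated chains with a finite dimensional parameter appear in Duffie and Singleton [9], and the search for exceptional members of a coupled family is familiar from [2]. The question for cooling schedules does not seem to have been considered.

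We use the usual implementation. Let $\sigma_t:S\to S$ be i.i.d. random maps with $P(\sigma_t(i)=j)=p(i,j)$. Let $\xi_t$ be i.i.d. uniform on $(0,1)$ and independent of the maps. A schedule and an initial state determine a *run*: if $X(t)=i$ and $\sigma_t(i)=j$, then

$$X(t+1)=\begin{cases}j,&\text{if }\xi_t\le\lambda(t)^{V(i,j)},\\ i,&\text{otherwise.}\end{cases} \tag{1.3}$$

For an integer $k\ge1$, call a schedule *$k$-smooth* if $-\log\lambda(t)=\phi(\log t)$ for large $t$, where $\phi\in C^k$ and $\phi',\dots,\phi^{(k)}$ are bounded. Put

$$d_k=d+(d-h)/k,\qquad\text{so that } d_1=2d-h.$$

We use the following conditions.

**(B)** $\quad t\lambda(t)^d/\log t\to\infty$.

**(C; $k$)** $\quad t\lambda(t)^{d_k}\to\infty$.

If $h<d$, then (C; $k$) implies (B).

**Theorem 1.** *There is an event of probability one on which (1.2) holds for the run (1.3), for every initial state and every schedule that satisfies* (B) *and one of the following:*

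(i) *it is nonincreasing and satisfies* (C; 1);

(ii) *for some $k$, it is $k$-smooth and satisfies* (C; $k$).

In particular, one null set serves for all the schedules $T(t)=c/\log(t+1)$, $c>d$, since they are $k$-smooth for every $k$.

To show that the constants $d_k$ are needed, take $S=\{-1,1\}^4$ and let $\sigma_t$ flip one uniformly chosen spin. Given $0<h<d$ and $u\ge0$, let

$$\begin{aligned}U(x)={}&h[x_1\ne x_2]+(2d+u)[x_3\ne x_4]+d[x_1\ne x_3]-d[x_1\ne x_4]\\&+u[x_3=-1]+u[x_4=-1],\end{aligned} \tag{1.4}$$

where brackets denote indicators. This Ising model has depth $d$ and smallest uphill step $h$.

**Theorem 2.** *Consider the runs (1.3) for the model (1.4), from any given initial state.*

(i) *Let $u=0$, $c>d$ and $K>0$. Then w.p.1 there is a schedule satisfying* (A) *and $t\lambda(t)^c\to K$ for which (1.2) fails. It can be taken decreasing if $c\le d_1$, and $k$-smooth if $c\le d_k$.*

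(ii) *Let $d<c<2d-h$, $0<2u<c-d$ and $0<\varepsilon<1/2$. Then w.p.1 there is a decreasing schedule with*

$$1-\varepsilon\le\lambda(t)(t+1)^{1/c}\le1\quad\text{for all } t$$

*whose run visits $\underline S$ only finitely many times.*

Taking $c=d_k$ in part (i), we see that the limit $\infty$ in (C; $k$) cannot be replaced by any finite number. Part (i) also shows that (A) alone does not give a common null set, however large $c$ is.

The exceptional monotone schedules disappear under another implementation. Give each state $i$ its own independent copy of the sequence $(\sigma_t,\xi_t)$, and use the $n$th term of that copy in (1.3) at the $n$th time spent at $i$. For each fixed schedule, the law of the process is unchanged.

**Theorem 3.** *With one stream for each state, there is an event of probability one on which (1.2) holds for every initial state and every nonincreasing schedule satisfying* (B).

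The three theorems are proved in Sections 2, 3 and 4. We end this section with three remarks.

**Remark 1.** The schedules in Theorem 2 depend on the random numbers. The one in part (ii) satisfies Hajek's condition $\sum\lambda(t)^d=\infty$. By Theorem 3 it also obeys (1.2) w.p.1 when run with fresh random numbers.

**Remark 2.** Here is an informal reason for the constant $2d-h$. Near time $t$, a single run violates (1.2) with probability exponentially small in $t\lambda^d$. About $t\lambda^h$ steps involve the temperature, and monotone schedules can decide them in a number of ways that is exponential in $(t\lambda^h)^{1/2}$. The two exponents balance when $t\lambda^{2d-h}$ is of order one. The constants $d_k$ are optimal as functions of $d$ and $h$. We do not claim that they are optimal for each individual landscape.

**Remark 3.** In [6, Remark 1] it is observed that the classical proof of the strong law by i.i.d. sequences seems hard to adapt to annealing. Section 4 gives one such adaptation. The representation of a chain by one sequence for each state is classical [3]. The balance of entrances and exits behind Lemma 2.1 is in the spirit of [7, 13], and the path estimate in its proof is that of Holley and Stroock [14].

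## 2. Proof of Theorem 1

We first show that any path with roughly the right numbers of jumps has roughly the right occupation times. We then estimate the numbers of jumps for many schedules at once. We may assume $\min U=0$.

For a sequence $x_0,\dots,x_L$ in $S$, let

$$g_i=\#\{s<L:x_s=i\},\qquad N_{ij}=\#\{s<L:x_s=i,\ x_{s+1}=j\}.$$

**Lemma 2.1.** *Let $0<\ell\le1$, $0<\varepsilon\le1/2$ and $R\ge1$. Suppose that*

$$|N_{ij}-g_iq_{ij}(\ell)|\le\varepsilon g_iq_{ij}(\ell)+R\quad\text{for all } i\ne j. \tag{2.1}$$

*Then, with $C_0$ depending only on $p$ and $U$,*

$$|g_i-L\pi_\ell(i)|\le C_0(\varepsilon L+R\ell^{-d})\quad\text{for all } i. \tag{2.2}$$

*Proof.* Constants in this proof depend only on $p$ and $U$. By the tree formula [10, Chapter 6, Lemma 3.1], the stationary probability of $i$ is proportional to the sum, over spanning trees directed to $i$, of the products of the rates on the tree. Hence changing the rates by bounded factors changes the stationary probabilities by bounded factors. The same is true of factors $1+O(\varepsilon)$.

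We first recall why

$$\pi_\ell(i)\asymp\ell^{U(i)}. \tag{2.3}$$

For an edge $e=(x,y)$ of $p$ with $x\ne y$, let $m(e)=\max(U(x),U(y))$. By weak reversibility, $e$ lies on a directed cycle on which $U\le m(e)$. Send a flow $\ell^{m(e)}$ around this cycle, and sum over $e$. The result is a circulation $J$ with $J(e)\asymp\ell^{m(e)}$. The rates $J(x,y)\ell^{-U(x)}$ are comparable to $q_{xy}(\ell)$ and have invariant measure $\ell^U$. This proves (2.3). The tree formula also shows that $\beta=\lim_{\ell\to0}\pi_\ell$ exists.

By (2.1) we can choose rates $\tilde q_{ij}$ such that

$$|\tilde q_{ij}-q_{ij}(\ell)|\le\varepsilon q_{ij}(\ell),\qquad |N_{ij}-g_i\tilde q_{ij}|\le R.$$

Consider the continuous time chain with these rates. Let $\tilde Q$ be its generator and $\tilde\pi$ its stationary distribution. Then $\tilde\pi$ satisfies (2.3), and $|\tilde\pi(i)-\pi_\ell(i)|\le C\varepsilon$.

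Fix $o\in\underline S$ and let $\tau$ be its hitting time. For $j\ne o$, let $f(x)$ be the expected time spent at $j$ before $\tau$, starting from $x$. Then $f(o)=0$, $0\le f\le f(j)$, and $-\tilde Qf=1_{\{j\}}$ off $o$. Therefore

$$\tilde\pi(j)f(j)=\tfrac12\sum_{x\ne y}\tilde\pi(x)\tilde q_{xy}(f(x)-f(y))^2\ge C^{-1}\ell^{H(j,o)}f(j)^2.$$

The last step is the Schwarz inequality along an optimal path from $j$ to $o$. It follows that $f\le C\ell^{U(j)-H(j,o)}\le C\ell^{-d}$. Summing over $j$ gives $E_x\tau\le C\ell^{-d}$.

Now put

$$F(x)=E_x\int_0^\tau\big(1_{\{\tilde X(s)=i\}}-\tilde\pi(i)\big)\,ds,$$

where $\tilde X$ is the chain just introduced. Then $|F|\le C\ell^{-d}$ and $-\tilde QF=1_{\{i\}}-\tilde\pi(i)$. This equation holds off $o$ by the Markov property, and at $o$ because both sides have $\tilde\pi$-mean zero. Hence

$$L\tilde\pi(i)-g_i=\sum_{x\ne y}g_x\tilde q_{xy}(F(y)-F(x))=\sum_{x\ne y}N_{xy}(F(y)-F(x))+O(R\ell^{-d}).$$

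The last sum equals $F(x_L)-F(x_0)$, and (2.2) follows. ∎

From now on fix $0<\varepsilon\le1/2$, and choose $\rho\in(0,1)$ with $\rho^{\max V}\ge1-\varepsilon/2$. Constants $C$ may depend on $\varepsilon$, but $C_0$ does not.

A *band at level $\ell$* on an interval $I$ of integers is a pair of nonrandom functions with $\rho\ell\le\lambda^-\le\lambda^+\le\ell$ on $I$. Its *width* is

$$w=\sum_{s\in I}w_s,\qquad w_s=\ell^{h-1}(\lambda^+(s)-\lambda^-(s)).$$

**Lemma 2.2.** *Fix a band and $z\ge1$. With probability at least $1-Ce^{-z}$, every run on $I$, from any state and with any schedule lying in the band, satisfies (2.1) with $R=C(w+z)$.*

*Proof.* Call a path *possible* if each of its steps is produced by (1.3) for some value in $[\lambda^-(s),\lambda^+(s)]$. By independence, a given path is possible with probability $\prod_{s\in I}K_s(x_s,x_{s+1})$, where

$$K_s(x,y)=q_{xy}(\lambda^+(s))\quad(y\ne x),\qquad K_s(x,x)=1-\sum_{y\ne x}q_{xy}(\lambda^-(s)).$$

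On an edge of $p$, the cost $V$ is either $0$ or at least $h$. So the row sums of $K_s$ are at most $1+Cw_s$.

Fix $i\ne j$ and $\theta=\pm\varepsilon/2$. For each path put $a=\sum_{s\in I:\,x_s=i}K_s(i,j)$. Multiply the entry $(i,j)$ of $K_s$ by $e^\theta$, and then the whole of row $i$ by $\exp\{-(e^\theta-1)K_s(i,j)\}$. Since $1+y\le e^y$, the new row sums are at most $e^{Cw_s}$. Thus

$$E\sum_{\text{possible paths}}\exp\{\theta N_{ij}-(e^\theta-1)a\}\le|S|e^{Cw}.$$

By Markov's inequality, outside an event of probability at most $2|S|^3e^{-z}$, we have

$$\theta N_{ij}-(e^\theta-1)a\le Cw+z$$

for all possible paths, all $i\ne j$ and both values of $\theta$. This gives $|N_{ij}-a|\le\varepsilon a/2+C(w+z)$. Finally, $(1-\varepsilon/2)g_iq_{ij}(\ell)\le a\le g_iq_{ij}(\ell)$ by the choice of $\rho$. ∎

**Part (i).** Fix $I$ and $\ell$, and let $n=\lceil(|I|\ell^h)^{1/2}\rceil\le|I|$. Divide $I$ into $n$ consecutive blocks of length at most $2|I|/n$, and divide $[\rho\ell,\ell]$ into $n$ equal cells. For a nonincreasing $\lambda:I\to[\rho\ell,\ell]$, record the cell containing its value at the first point of each block. The record is monotone, so there are at most $4^n$ records.

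Each record gives a band containing $\lambda$. On a block, let $\lambda^+$ be the top of its cell. Let $\lambda^-$ be the bottom of the next block's cell, or $\rho\ell$ on the last block. The $n$ differences $\lambda^+-\lambda^-$ add up to at most $2\ell$. Hence

$$w\le4|I|\ell^h/n\le4n.$$

Apply Lemma 2.2 with $z=2n+5\log t$ to all these bands, for all $I\subset[0,t)$ and all $\ell=\rho^m$ with $0\le m\le t$. There are $O(t^3)$ pairs $(I,m)$, so the total probability of failure is $O(t^{-2})$. By the Borel–Cantelli lemma, the following holds w.p.1 for all large $t$. For every such pair, every run on $I$ with a nonincreasing schedule in $[\rho\ell,\ell]$ satisfies (2.1) with

$$R=C\{(t\ell^h)^{1/2}+\log t\}. \tag{2.4}$$

On this event, take any schedule as in (i). The intervals

$$I_m=\{s<t:\rho^{m+1}<\lambda(s)\le\rho^m\}$$

partition $[0,t)$. If $I_m$ is nonempty, then $\rho^m\ge\lambda(t)$, so $m\le t$ for large $t$ by (B). Apply Lemma 2.1 to each $I_m$. Since $d-h/2>0$, the terms containing $R$ form geometric series, and we obtain

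$$\begin{aligned}|\gamma_i(t)-t\beta_i|\le{}&\sum_m|I_m|\,|\pi_{\rho^m}(i)-\beta_i|+C_0\varepsilon t\\&+Ct^{1/2}\lambda(t)^{h/2-d}+C\lambda(t)^{-d}\log t.\end{aligned} \tag{2.5}$$

The sum is $o(t)$ because $\lambda(s)\to0$. The last two terms are $o(t)$ by (C; 1) and (B). Letting $\varepsilon\to0$ along a sequence proves part (i).

**Part (ii).** It suffices to treat a fixed $k$ and a fixed integer bound $M\ge1$ for $|\phi'|,\dots,|\phi^{(k)}|$. Constants $C$ may now depend on $k$ and $M$. Let $b=\min(1+\varepsilon,\rho^{-1/(2M)})$. For large $r$, let $I_r$ be the set of integers in $[b^r,b^{r+1})$, and let $s_r=\min I_r$.

On $I_r$ the oscillation of $\log\lambda$ is at most $\frac12\log(1/\rho)$. Hence $\lambda(I_r)\subset[\rho\ell,\ell]$ for some $\ell=\rho^{m/2}$. By (B), we have $0\le m\le s_r$ for large $r$. The function $\phi+\log\ell$ and its first $k$ derivatives are then bounded by $C$ on $[r\log b,(r+1)\log b]$.

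We use the Kolmogorov–Tikhomirov estimate [16, Theorem 2.7.1]: for $0<\eta\le1$, a bounded subset of $C^k$ of a bounded interval can be covered by $\exp(C\eta^{-1/k})$ balls of radius $\eta$ in the supremum norm. Take

$$n=\lceil(s_r\ell^h)^{1/(k+1)}\rceil,\qquad\eta=n^{-k}.$$

Exponentiating the balls and truncating to $[\rho\ell,\ell]$, we cover the schedules at this level by $e^{Cn}$ bands. Each has width at most $Cs_r\ell^h\eta\le Cn$.

Apply Lemma 2.2 with $z=Cn+3\log s_r$, and sum over the bands and over $m\le s_r$. The probability of failure is $O(s_r^{-2})$, which is summable. So w.p.1, for large $r$, all these runs satisfy (2.1) on $I_r$ with $R=C(n+\log s_r)$. Since $\ell\ge\lambda(s_r)$,

$$\frac{R\ell^{-d}}{s_r}\le C\big(s_r\lambda(s_r)^{d_k}\big)^{-k/(k+1)}+\frac{C\log s_r}{s_r\lambda(s_r)^d}\longrightarrow0.$$

Sum (2.2) over the intervals $I_r\subset[0,t)$. The last, incomplete interval has at most $\varepsilon t+1$ points. Therefore $\limsup|\gamma_i(t)/t-\beta_i|\le(C_0+1)\varepsilon$, and we let $\varepsilon\to0$ as before. ∎

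## 3. Proof of Theorem 2

Call $(x_1,x_2)$ the *fast pair* and $(x_3,x_4)$ the *slow pair*. A pair is *aligned* if its two spins agree, and to *reverse* it is to flip both. We can write (1.4) as

$$U(x)=h[x_1\ne x_2]+\begin{cases}0,&x_3=x_4=1,\\2u,&x_3=x_4=-1,\\d+2u,&x_1=x_3\ne x_4,\\3d+2u,&x_1=x_4\ne x_3.\end{cases} \tag{3.1}$$

The uphill steps are $h$, $2d\pm h$, $d$, $3d$, $d+2u$ and $3d+2u$. All but the first are at least $d$. Every state leads downhill to one in which both pairs are aligned. From there, reversing the fast pair requires a climb of $h$, and reversing the slow pair requires reaching the level $d+2u$. Hence the depth is $d$.

The idea is that $x_1$ decides which of the two slow spins is cheap to flip, and that a very small change of temperature can reverse the fast pair. Such a reversal persists, by the following consequence of (3.1).

**(S)** *While the slow pair is aligned, the fast pair evolves by a rule that does not involve the slow pair and commutes with reversal of the fast pair.*

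Let $a_t\in\{1,2,3,4\}$ be the spin proposed at time $t$. We consider only times so large that $\lambda(t)^h<1/2$ for all the schedules involved. Say that there is a *fast word* at time $s$ if

$$(a_{s-2},a_{s-1},a_s,a_{s+1})=(3,1,1,2)\quad\text{and}\quad\xi_{s-2},\ \xi_{s-1},\ \xi_{s+1}>1/2.$$

A *slow word* is defined in the same way with $(3,1,3,4)$. A step with $\xi>1/2$ accepts only downhill moves, so the first two steps of a word leave both pairs aligned. The last two steps act as follows.

**(W1)** In a fast word, they reverse the fast pair if $\xi_s\le\lambda(s)^h$, and otherwise change nothing.

**(W2)** In a slow word with $u=0$ and $\lambda(s)^{3d}<\xi_s\le\lambda(s)^d$, they reverse the slow pair if $x_1\ne x_3$ at time $s$, and otherwise change nothing.

Constants in this section may depend on all the fixed parameters.

**Part (i).** Let $\lambda_0(t)=(K/(t+K))^{1/c}$. Starting from a large integer $t_0$, put

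$$L_n=\lceil\lambda_0(t_n)^{-d}\rceil,\qquad t_{n+1}=t_n+6L_n,\qquad\eta_n=\kappa\lambda_0(t_n)^{d-h},$$

where $\kappa>0$ is a small constant. Then $L_n/t_n\to0$ and $\eta_n\to0$. Choose a smooth $\varphi:\mathbb R\to[0,1]$ with support in $(0,6)$ and with $\varphi=1$ on $[1,5]$. On the block $[t_n,t_{n+1})$ define

$$\lambda_1(t)=\lambda_0(t)\exp\{\eta_n\varphi((t-t_n)/L_n)\}. \tag{3.2}$$

Consider any schedule $\lambda$ that equals $\lambda_0$ before $t_0$ and equals either $\lambda_0$ or $\lambda_1$ on each block. It satisfies $t\lambda(t)^c\to K$. The increments of $\log\lambda$ are $O(1/t+\eta_n/L_n)=o(\lambda^d)$, so (A) holds.

The $j$th derivative with respect to $\log t$ of the exponent in (3.2) is

$$O\big(\eta_n(t_n/L_n)^j\big)=O\big(\kappa\,(t_n\lambda_0(t_n)^{d_j})^j\big),$$

with constants independent of $\kappa$. If $c\le d_k$, this is bounded for $j\le k$, so $\lambda$ is $k$-smooth. If $c\le d_1$, the first derivative is $O(\kappa)$, whereas that of $\log\lambda_0$ tends to $-1/c$. So $\lambda$ is decreasing when $\kappa$ is small. It remains to find a schedule of this form that violates (1.2).

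Call a time $s$ *special* if

$$\xi_s\le\lambda_1(s)^d\quad\text{or}\quad\lambda_0(s)^h<\xi_s\le\lambda_1(s)^h.$$

At all other times $\lambda_0$ and $\lambda_1$ accept the same moves, and an aligned slow pair cannot move.

Divide the $n$th block into six parts of length $L_n$. Call the block *good* if it has exactly four special times $s_2<s_3<s_4<s_5$, and

- at each of $s_2,s_4$ there is a fast word with $\lambda_0(s)^h<\xi_s\le\lambda_1(s)^h$;
- at each of $s_3,s_5$ there is a slow word with $\lambda_1(s)^{3d}<\xi_s\le\lambda_0(s)^d$;
- the word at $s_r$ lies within the $r$th part.

The events $G_n$ that the $n$th block is good are independent. Each time in the block is special with probability at most $C/L_n$. Each of the four required words occurs at a given admissible position with probability at least $1/(CL_n)$, because

$$\eta_n\lambda_0(t_n)^h\asymp\lambda_0(t_n)^d\asymp1/L_n.$$

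The $(L_n-3)^4$ choices of positions give disjoint events. Hence, for large $n$,

$$P(G_n)\ge(L_n-3)^4(CL_n)^{-4}(1-C/L_n)^{6L_n}\ge p_0>0.$$

Also $\sum_n(L_n/t_n)^2\le C\sum_tt^{d/c-2}<\infty$. By Kolmogorov's strong law, w.p.1

$$\liminf_{m\to\infty}\frac1{t_m}\sum_{n<m}L_n1_{G_n}\ge p_0/6. \tag{3.3}$$

Now start two runs from the same state at the beginning of a good block, one with $\lambda_0$ and one with $\lambda_1$. They agree up to time $s_2$. By (S), (W1) and (W2), they are then related as follows.

| After the word at | Fast pairs | Slow pairs |
|---|---|---|
| $s_2$ | opposite | equal |
| $s_3$ | opposite | opposite |
| $s_4$ | equal | opposite |
| $s_5$ | equal | equal |

Indeed, at $s_2$ and $s_4$ only the run with $\lambda_1$ reverses its fast pair. At $s_3$ and $s_5$ the runs have opposite values of $x_1x_3$, so exactly one reverses its slow pair.

Thus the two runs end the block in the same state. Their slow pairs are constant, aligned and opposite at the times $s_3+2,\dots,s_5$, of which there are at least $L_n+3$. They are equal at all other times except $s_3+1$ and $s_5+1$. So the times that the runs spend in $\{x_3=x_4=1\}$ during the block differ by at least $L_n$.

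Define schedules $\lambda'$ and $\lambda''$ block by block. Outside the good blocks both equal $\lambda_0$. On a good block, $\lambda'$ is whichever of $\lambda_0,\lambda_1$ gives more time in $\{x_3=x_4=1\}$, and $\lambda''$ is the other. By induction, their runs agree at every $t_n$. By (3.3), their fractions of time in $\{x_3=x_4=1\}$ cannot have the same limit. Hence (1.2) fails for at least one of them.

**Part (ii).** Let $\lambda_0(t)=(t+1)^{-1/c}$ and $S^-=\{x_3=x_4=-1\}$. Since $u>0$, the set $S^-$ is disjoint from $\underline S$. We shall keep the run in $S^-$ from some time on.

Call $t$ *dangerous* if $\xi_t\le\lambda_0(t)^d$. Since $d<c<3d$, w.p.1 there are infinitely many dangerous times, and $\xi_t>\lambda_0(t)^{3d}$ for large $t$. A run with $\lambda\le\lambda_0$ can therefore leave $S^-$ at a large time $t$ only if $t$ is dangerous and

$$(a_t,x_1)=(3,1)\quad\text{or}\quad(a_t,x_1)=(4,-1).$$

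So at each large dangerous time, at least one value of $x_1$ is *safe*, in the sense that it prevents an exit. We need three facts, each of which holds w.p.1.

**(a)** *Let $t'$ be the first dangerous time after $t$, and put*

$$\Delta(t)=\min(t,t'-t),\qquad\delta(t)=\frac{(\log t)^2}{\Delta(t)\lambda_0(t)^h}.$$

*Then the sum of $\delta(t)$ over the dangerous times $t\ge2$ is finite.*

The variable $\Delta(t)$ is independent of $\xi_t$, and $P(\Delta(t)=m)\le\lambda_0(t)^d$ for $m<t$. Hence

$$E[1/\Delta(t)]\le\lambda_0(t)^d(1+\log t)+1/t\le C\lambda_0(t)^d\log t.$$

The expectation of the sum is thus at most $C\sum_t\lambda_0(t)^{2d-h}(\log t)^3$. This is finite because $c<2d-h$.

**(b)** *Put $v_s=\xi_s^{1/h}/\lambda_0(s)$. For all large $t$ and every open interval $J\subset(1/2,1)$ of length $\delta(t)$, there is a fast word lying within $(t,t')$, at a time $s$ with $v_s\in J$.*

Fix an integer $1\le m\le t$ such that $\delta=(\log t)^2/(m\lambda_0(t)^h)\le1/2$. Then $m\ge(\log t)^2$ and $\delta\ge1/t$. Any open interval of length $\delta$ in $(1/2,1)$ contains one of the at most $2t$ grid intervals

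$$(r\delta/2,(r+1)\delta/2)\subset(1/2,1),\qquad r\text{ an integer}.$$

The time interval $(t,t+m)$ contains at least $m/5$ disjoint groups of four consecutive times. Independently, each group forms a fast word with $v_s$ in a given grid interval with probability at least $C^{-1}\delta\lambda_0(t)^h$. The probability that none does is at most $\exp\{-(\log t)^2/(5C)\}$. This is summable over the grid intervals, $m$ and $t$. The Borel–Cantelli lemma now gives (b), on taking $m=\Delta(t)$.

**(c)** *For the run with schedule $\lambda_0$, there are infinitely many dangerous $t$ with $X(t+1)\in S^-$.*

By the strong law for a fixed schedule ([6], or Theorem 3), this run spends a positive limiting fraction of its time at $(1,1,1,1)$. From there it enters $S^-$, by flipping spin 4 and then spin 3, with probability $\lambda_0(t)^{d+2u}/16$. Since $d+2u<c$, these probabilities have an infinite sum over the visits. The conditional Borel–Cantelli lemma, applied to even and odd times separately, shows that $S^-$ is visited infinitely often.

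After any such visit the run stays in $S^-$ until the next dangerous time. With conditional probability $1/2$ a fast spin is proposed at that time, and the run remains in $S^-$. Repeating this along successive stopping times proves (c).

Now fix an outcome for which all these statements hold and the numbers $v_s$ are distinct. Choose a time $t^*$ as in (c), so large that the statements above for large times apply from $t^*$ on, and that

$$\sum_{t\ge t^*,\ t\text{ dangerous}}\delta(t)<\varepsilon. \tag{3.4}$$

Put $\lambda=\lambda_0$ on $[0,t^*]$.

Suppose that $\lambda$ has been defined up to a dangerous time $t\ge t^*$, with $X(t+1)\in S^-$ and $\lambda(t)=\theta\lambda_0(t)$. Suppose also that $1-\theta$ is nonnegative and at most the sum of $\delta$ over the dangerous times in $[t^*,t)$. By (3.4), the interval $J=(\theta-\delta(t),\theta)$ lies in $(1-\varepsilon,1)$.

For $v\in J$, continue the run with $\lambda=v\lambda_0$. It stays in $S^-$ up to time $t'$, and an uphill move of a fast spin at a time $s\in(t,t')$ is accepted exactly when $v\ge v_s$. Take the fast word given by (b), at time $s$ say. Choose two values of $v$ in $J$, one just below $v_s$ and one just above, so that they compare in the same way with every other $v_r$, $t<r<t'$. By (W1) and (S), the two resulting fast pairs at time $t'$ are opposite. One of the two values therefore makes $x_1$ safe at $t'$.

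Use this value on $(t,t']$. Then $X(t'+1)\in S^-$, and the induction continues. The ratio $\lambda/\lambda_0$ is nonincreasing and stays in $[1-\varepsilon,1]$, and the run is in $S^-$ at all times after $t^*$. ∎

## 4. Proof of Theorem 3

Fix $\varepsilon$ and $\rho$ as in Section 2. Consider a run on an interval $I\subset[0,t)$ on which $\rho\ell\le\lambda\le\ell$, where $\ell=\rho^m$ and $0\le m\le t$. During $I$ the run uses $g_i$ consecutive terms among the first $t$ terms of the stream of $i$.

For $j\ne i$, let $N^-_{ij}$ and $N^+_{ij}$ count those terms that propose $j$ and have

$$\xi\le(\rho\ell)^{V(i,j)}\quad\text{and}\quad\xi\le\ell^{V(i,j)},$$

respectively. Then $N^-_{ij}\le N_{ij}\le N^+_{ij}$.

For a nonrandom segment of $g$ terms, these two counts are binomial, with means $gq_{ij}(\rho\ell)$ and $gq_{ij}(\ell)$. By Chernoff's bound, a binomial variable with mean $\mu$ differs from $\mu$ by more than $\varepsilon\mu/2+C\log t$ with probability at most $2t^{-5}$. There are only $O(t^3)$ choices of $i$, $j$, $m$ and the segment. Also $q_{ij}(\rho\ell)\ge(1-\varepsilon/2)q_{ij}(\ell)$. By the Borel–Cantelli lemma, w.p.1 and for all large $t$, every such run satisfies (2.1) with $R=C\log t$.

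Use this in place of (2.4). For every nonincreasing schedule satisfying (B), the argument leading to (2.5) now gives

$$|\gamma_i(t)-t\beta_i|\le o(t)+C_0\varepsilon t+C\lambda(t)^{-d}\log t.$$

The last term is $o(t)$ by (B). Letting $\varepsilon\to0$ along a sequence completes the proof. ∎
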